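# Safe Reinforcement Learning without a Certificate: What One Safe Trajectory Makes Learnable in Deterministic Sampled-Data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be learned about an unknown control-affine plant when a hard constraint must hold at all times and no barrier certificate, model, or backup controller is available. The setting is deterministic and episodic, with a finite horizon, a fixed initial state, exact state measurements, and possibly time-varying dynamics. The learner is given the constraint, a reward concave in the input, a Lipschitz bound, and one strictly safe input. The answer is described by two operations on inputs: continuous *deformation* through safe inputs, and *crossover* where two trajectories meet.

For any valid bound, a zero-order-hold algorithm with period of order $\varepsilon$ never violates the constraint and comes within $\varepsilon$ of the best input that these operations generate at safety margin $\varepsilon$. It uses $O(\varepsilon^{-n})$ episodes in dimension $n\ge2$, which is optimal even without constraints. Conversely, for every slight relaxation of the constraint, finitely many alternative plants confine every safe learner to the generated inputs. Hence, at all but countably many constraint levels, the best safely learnable return converges to the optimum over the generated inputs as the bound becomes conservative. Under a strict barrier condition, which the learner need not know, this is the global optimum over strictly safe inputs.

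## I. Introduction

A controller that learns on hardware must respect its constraints in every trial, including between sampling instants. Each experiment must therefore be justified before it is run. This raises a question that precedes the choice of algorithm: which behaviors can be learned at all under this requirement?

Safe-by-design reinforcement learning (RL) justifies its experiments with a certificate. It restricts a stochastic policy to the inputs allowed by a control barrier function (CBF) [2], [3]. Sharma and Sivaranjani [1] extend this approach to sampled-data systems. Their safety guarantee needs a known lower bound on the barrier expression, feasible on the whole safe set. Their optimality guarantee assumes weak gradient dominance. Their objective is bounded and smooth on all of parameter space, so it has a minimizing sequence with vanishing gradients. The residual in that assumption is therefore at least the whole range of the objective; see [4] for a closely related observation. Other methods dispense with the model but retain a feasible barrier or structural knowledge of the plant [5], [6].

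Safe exploration instead enlarges a small initial safe set. Its benchmarks are usually fixed points of an expansion rule that depends on the assumed regularity [7]–[9], and the explored region shrinks as the assumed Lipschitz constant grows [10]. Closest to our positive result, Prajapat et al. [11] learn the dynamics to any tolerance over a connected set of safe policies. Stored trajectories serve as backups in [12], [13], and [14] studies how safety limits the information available before a commitment. To our knowledge, these works do not describe the safely learnable return through the plant alone, with a matching bound for all algorithms.

We give such a description for deterministic finite-horizon problems. It has three parts.

- First, we prove that a learner with a sufficiently conservative prior can apply only inputs generated from the initial one by deformation and crossover, at an arbitrarily small relaxation of the constraint. This allows randomization, adaptive sampling times, arbitrary holds, and unlimited data.
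- Second, we give a periodic zero-order-hold learner with intersample safety that approaches the best generated input under every valid Lipschitz bound. Its number of episodes has the optimal order for $n\ge2$.
- Third, we identify plants for which nothing is lost. Under the feasibility condition of [1], one safe trajectory replaces both the certificate and gradient dominance. Fully actuated robots that can hover with some reserve can learn any rest-to-rest motion with positive clearance, given long enough episodes.

Expansion by small certified steps comes from [7], and our nearest-neighbor counting follows work such as [15]. The main new ingredient is the converse, which shows that crossover is exactly what must be added to connectedness.

### Organization

Section II formulates the problem, and Section III proves the limit on safe exploration. Sections IV and V construct and analyze a learner that attains it. Section VI treats barriers, robots, and examples. Proofs are collected in Appendix A.

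### Notation

The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_i$, and $a_+=\max\{a,0\}$. For $W\subset[0,T]\times\mathbb R^n$, we write $W_t=\{x:(t,x)\in W\}$. The letter $C$ and the constants in $O(\cdot)$ depend only on the quantities $n,m,T,L,L_0$ introduced below.

## II. Problem Formulation

### A. System and Episodes

Each episode runs the plant

$$\dot x=F(t,x,u):=f(t,x)+g(t,x)u,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

over the whole interval $[0,T]$. The actuator box is normalized to $U=[-1,1]^m$. With the clock appended to the state, (1) has the form used in [1].

Let $\mathcal V$ be the set of measurable inputs $u:[0,T]\to U$, and let $x_u$ be the trajectory of $u$. Its *graph* is $\{(t,x_u(t)):0\le t\le T\}$. The return is

$$J(u)=\int_0^T r(t,x_u(t),u(t))\,dt,$$

where $r$ may include a discount factor.

### B. Safety

The constraint is $h(t,x)\ge0$. Time dependence allows moving obstacles and terminal requirements. The *margin* of an input is

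$$\mu(u)=\min_{0\le t\le T}h(t,x_u(t)).$$

We call $u$ *safe* if $\mu(u)\ge0$ and *strictly safe* if $\mu(u)>0$. We assume nothing about relative degree, controllability, or invariance.

**Assumption II.1.**

1. For every $u\in U$, the map $F(\cdot,\cdot,u)$ is bounded by $L$ and $L$-Lipschitz.
2. The functions $h$ and $r$ are $L_0$-Lipschitz, and $r$ is concave in $u$.
3. An input $u^0\in\mathcal V$, called the *seed*, satisfies $\mu(u^0)\ge\mu_0>0$.

The learner knows $x_0,T,L,L_0,h,r,u^0,\mu_0$, but not $F$. Locally Lipschitz data are covered whenever the reachable set is bounded, by cutting them off outside it.

### C. The Safely Learnable Return

A *learner* acts at finitely many instants in each episode. At each instant it chooses the next one and the input waveform to apply until then. These choices are measurable functions of all past trajectories and of private randomness.

A learner is *$L$-safe* if, on every plant satisfying Assumption II.1 with the given data, almost surely all of its episodes are safe. Define

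$$J_L(F)=\sup\{a:\text{some $L$-safe learner, run on $F$, applies with positive probability an input with }J\ge a\}.$$

The learner here may be tailored to $F$, provided that it remains safe on the other plants. The value $J_L(F)$ is nonincreasing in $L$. Its limit as $L\to\infty$ is the return that remains learnable however conservative the prior bound is.

## III. The Limit of Safe Exploration

We equip $\mathcal V$ with the metric

$$\rho(u,v)=\max_{0\le t\le T}\Big\|\int_0^t(u-v)\Big\|.$$

By the Arzelà–Ascoli theorem, $\mathcal V$ is compact. If $x,y$ solve the plant equation on $[s,t]$ under inputs $u,v$, then

$$\|x(t)-y(t)\|\le C_0\Big(\|x(s)-y(s)\|+\max_{s\le t'\le t}\Big\|\int_s^{t'}(u-v)\Big\|\Big), \tag{2}$$

where $C_0\ge1$ depends only on $m,T,L$. To see this, integrate $\int g(\cdot,y)(u-v)$ by parts and apply Gronwall's inequality. In particular, trajectories and margins are Lipschitz in $\rho$.

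Write $u*_sv$ for the input equal to $u$ before time $s$ and to $v$ afterwards. It depends continuously on $(u,v,s)$. For a level $c<\mu_0$, put $\mathcal V_c=\{u:\mu(u)>c\}$, and consider two operations on this set.

- **Deformation:** from $u$, pass to any input joined to $u$ by a continuous path in $\mathcal V_c$.
- **Crossover:** from $u,v$ with $x_u(s)=x_v(s)$, pass to $u*_sv$.

Let $\mathcal E_c$ be the set of inputs obtained from the seed by finitely many such operations, and define

$$V(c)=\sup_{u\in\mathcal E_c}J(u).$$

Neither object involves a prior bound, a sampling period, or an algorithm.

**Lemma III.1.** *Under Assumption II.1, the function $V$ is nonincreasing and right-continuous. Moreover, for $c<c'<\mu_0$:*

*(a) $\mathcal E_c$ is open, and $\{u\in\mathcal E_c:\mu(u)\ge c'\}$ is compact.*

*(b) There is $\eta>0$ such that $u*_sv\in\mathcal E_c$ whenever $u,v$ belong to this compact set and $\|x_u(s)-x_v(s)\|\le\eta$.*

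*Proof:* Appendix A(i).

The next lemma is the key step. Every other safe input passes through a state from which the true plant can be steered to a violation without approaching the explorable region.

**Lemma III.2.** *Let Assumption II.1 hold, let $c>0$, and let $W$ be the union of the graphs of the safe members of $\mathcal E_{-c}$. Then $W$ is compact, and there is $\eta>0$ with the following property. For every safe $u\notin\mathcal E_{-c}$, there are times $a<b$ and an input $w$ such that*

$$w=u\ \text{on }[0,a],\qquad h(b,x_w(b))=-c/4,\qquad \operatorname{dist}(x_w(t),W_t)>\eta\ \text{on }[a,b].$$

*Proof:* Appendix A(ii).

No data gathered inside $W$ can exclude an actuator fault along this route. This gives the following theorem.

**Theorem III.3 (Confinement).** *Let Assumption II.1 hold and let $c>0$. There are finitely many plants*

$$F_j(t,x,u)=F\big(t,x,\,u+\chi_j(t,x)(w_j(t)-u)\big),\qquad j=1,\dots,N, \tag{3}$$

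*with smooth compactly supported $\chi_j$ taking values in $[0,1]$ and smooth $w_j$ taking values in $U$. The seed has the same trajectory on all of them as on $F_0:=F$, and every learner satisfies*

$$\Pr{}_F\{\text{some applied input lies outside }\mathcal E_{-c}\}\le\sum_{j=0}^N\Pr{}_{F_j}\{\text{some episode is unsafe}\}. \tag{4}$$

*Proof:* Appendix A(iii).

**Remark III.4.** The alternatives (3) act only through the input channel, so they preserve kinematic relations such as $\dot q=v$. If $F$ is smooth, they differ from it by smooth compactly supported terms. The conclusion then also holds when the prior is a sufficiently large Hölder or Sobolev ball around $F$. The alternatives depend on time, so the learner is not told that the plant is time-invariant.

## IV. Intersample Safe Learning without a Certificate

We now construct a learner that reaches this limit. Fix a period $\delta=T/H\le1$ with $H$ an integer, and let $t_k=k\delta$. Choose a $\delta$-net $U_\delta\subset U$ with $O(\delta^{-m})$ points. A *grid input* $v$ holds a value $v_k\in U_\delta$ on each $[t_k,t_{k+1})$.

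For $u\in\mathcal V$, let $Qu$ be the grid input obtained by averaging $u$ over each interval and rounding to $U_\delta$. Call two inputs *neighbors* if their $\rho$-distance is at most $(2\sqrt m+1)(T+1)\delta$. Then $u$ and $Qu$ are neighbors. Freezing $(t,x)$ on each interval and using (2) and Jensen's inequality gives

$$J(Qu)\ge J(u)-C\delta. \tag{5}$$

### A. Local Models from Paired Rollouts

For each $k<H$, the learner stores a set $\mathcal X_k$ of visited states, each with a local model.

**Algorithm 1: `Probe`$(v)$**

1. Run $\tilde v=(1-\delta)v$ and record the sampled states $z_k$.
2. For $i=1,\dots,m$, run the held inputs $\tilde v_k+(-1)^k\delta e_i$ and record the states $z_k^i$.
3. For each $k<H$, let $\hat g_k$ have columns $(-1)^k\delta^{-2}\big[(z^i_{k+1}-z^i_k)-(z_{k+1}-z_k)\big]$.
4. Add $z_k$ to $\mathcal X_k$, with the model $\hat F_{k,z_k}(u)=(z_{k+1}-z_k)/\delta+\hat g_k(u-\tilde v_k)$.

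All $m+1$ inputs take values in $U$ and are neighbors of $v$. The alternating sign keeps the paired trajectories close enough to isolate $g$.

**Lemma IV.1.** *Under Assumption II.1, every stored model satisfies $\|\hat F_{k,z}(u)-F(t_k,z,u)\|\le C\delta$ for all $u\in U$.*

*Proof:* Appendix A(iv).

### B. Prediction

For a grid input $v$, the learner simulates

$$y_0=x_0,\qquad y_{k+1}=\big[y_k+\delta\hat F_{k,z}(v_k)\big].$$

Here $z$ is a nearest point of $\mathcal X_k$ to $y_k$, and $[\cdot]$ rounds to the lattice $x_0+\delta^2\mathbb Z^n$. Ties are broken by a fixed rule. The predicted margin, return, and *novelty* are

$$\hat\mu(v)=\min_{k\le H}h(t_k,y_k),\qquad \hat J(v)=\delta\sum_{k<H}r(t_k,y_k,v_k),\qquad \hat D(v)=\delta+\delta^2\sum_{k<H}\Big\lceil\frac{\operatorname{dist}(y_k,\mathcal X_k)}{\delta}\Big\rceil.$$

The true novelty of any $u\in\mathcal V$, used only in the analysis, is

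$$D(u)=\delta+\delta\sum_{k<H}\operatorname{dist}(x_u(t_k),\mathcal X_k).$$

**Lemma IV.2.** *Under Assumption II.1, there is $A\ge1$, depending only on $n,m,T,L,L_0$, such that the following holds after any positive number of probes. For every grid input $v$ and every neighbor $u$ of $v$,*

$$A^{-1}\hat D(v)\le D(u)\le A\hat D(v),\qquad |\mu(u)-\hat\mu(v)|\le A\hat D(v),\qquad |J(v)-\hat J(v)|\le A\hat D(v).$$

*Proof:* Appendix A(v).

### C. The Algorithm

Given $\varepsilon>0$, set $\theta=\varepsilon/(8A^3)$. A grid input is *certified* if

$$\hat D(v)\le2A^2\theta\qquad\text{and}\qquad\hat\mu(v)\ge\varepsilon/2.$$

**Algorithm 2: Safe learning from one trajectory**

1. Call `Probe`$(Qu^0)$.
2. While some certified $v$ has $\hat D(v)\ge\theta$, call `Probe`$(v)$.
3. Apply and return a certified input $\hat v$ that maximizes $\hat J$.

The algorithm never constructs $\mathcal E_c$ explicitly, and its exploration phase does not use the reward.

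## V. Optimality and Sample Complexity

**Theorem V.1 (Safe Learning).** *Let Assumption II.1 hold. There are $c_1,C_1>0$, depending only on $n,m,T,L,L_0$, such that the following holds for $0<\varepsilon<\min\{\mu_0,1\}$ and $\delta\le c_1\varepsilon$.*

*(a) In every episode of Algorithm 2, $h(t,x(t))\ge\varepsilon/4$ for all $t\in[0,T]$.*

*(b) The algorithm stops within $C_1\varepsilon^{-n}$ episodes if $n\ge2$, and within $C_1\varepsilon^{-1}\log(2/\varepsilon)$ episodes if $n=1$.*

*(c) Its output satisfies $J(\hat v)\ge V(\varepsilon)-\varepsilon$.*

*(d) For fixed problem constants, the number of arithmetic operations and evaluations of $h,r$ is polynomial in $1/\delta$.*

*Proof:* Appendix A(vi).

Thus a conservative bound $L$ increases the cost of learning but leaves the benchmark $V(\varepsilon)$ unchanged. For $n\ge2$, the order of this cost is already necessary when there is no constraint.

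**Proposition V.2.** *For all $n,m\ge1$, there are problem data with $h\equiv1$ and a constant $c_2>0$ with the following property. For every small $\varepsilon$ and every learner, there is a plant satisfying Assumption II.1 on which at least $c_2\varepsilon^{-n}$ episodes are needed to apply, with probability at least $1/2$, an input with $J\ge V(\varepsilon)-\varepsilon$.*

*Proof:* Appendix A(vii).

The learnable return also has a dual description, modeled on Conley's isolated invariant sets [17]. Call a compact set $W$ containing the graph of the seed *isolating* if, for some $\eta>0$, every safe input with $\operatorname{dist}(x_u(t),W_t)\le\eta$ for all $t$ has its graph in $W$. Put

$$V^{\rm iso}=\inf_{W\text{ isolating}}\ \sup\{J(u):u\text{ is safe and its graph lies in }W\}.$$

**Theorem V.3 (Characterization).** *Under Assumption II.1, with $V(0^-)=\lim_{c\uparrow0}V(c)$,*

$$V(0)\le\lim_{L\to\infty}J_L(F)\le V(0^-),\qquad V(0)\le V^{\rm iso}\le V(0^-).$$

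*Consequently, for all but countably many $c<\mu_0$, the problem with constraint $h\ge c$ satisfies*

$$\lim_{L\to\infty}J_L(F)=V^{\rm iso}=V(c).$$

*Proof:* Appendix A(viii).

For a fixed $L$, extrapolation may allow a learner to exceed $V(0^-)$. The theorem shows that any such gain vanishes as the bound is loosened.

## VI. Barriers, Robots, and the Quadrotor

We now determine what the two operations generate in several cases. The learner need not know which case applies.

**Proposition VI.1.** *Let Assumption II.1 hold and let $c<\mu_0$.*

*(a) (Backup controllers.) Let $\kappa(t,x)\in U$ be locally Lipschitz. Let $\mathcal C$ be the set of pairs $(s,x)$ from which $\kappa$ keeps $h>c$ on $[s,T]$. If the graph of the seed lies in $\mathcal C$, then $\mathcal E_c$ contains every input whose graph lies in $\mathcal C$.*

*(b) (Barriers.) Suppose that $h$ is $C^1$ and that $\max_{u\in U}(\partial_th+\nabla_xh^\top F)>0$ wherever $h=c$. Then $\mathcal E_c=\mathcal V_c$.*

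*(c) (Robots.) Let the plant be*

$$M(q)\ddot q+\Gamma(q,\dot q)+G(q)=u,$$

*with $C^1$ data, $M$ invertible, and $\Gamma$ homogeneous quadratic in $\dot q$. Let it start at rest at $q_0$, with seed $u^0\equiv G(q_0)$. Suppose that $h(t,q,\dot q)=h_0(q)$ whenever $t\le T_1$ or $\dot q=0$, where $T_1\le T$. Suppose also that the ball of radius $\nu>0$ about $G(q)$ lies in $U$ whenever $h_0(q)>c$. Then $\mathcal E_c$ contains every input whose motion keeps $h_0>c$, is at rest from some time $T_0$ on, and satisfies*

$$2T_0+P/\nu\le T_1,\qquad P=\max_t\|M(q)\dot q\|.$$

*(d) (Free terminal state.) If $F$ and $h$ are time-invariant and the seed holds $x_0$ at equilibrium, then $\mathcal E_c=\mathcal V_c$.*

*Proof:* Appendix A(ix).

The feasibility condition $m_{\rm act}>0$ of [1] gives $\max_u\dot h\ge m_{\rm act}-\alpha_1(c)$ on $\{h=c\}$ for $c\ge0$, where $\alpha_1$ is their class-$\mathcal K$ function. Part (b) therefore applies for all small $c\ge0$. From any strictly safe seed, Algorithm 2 then comes within $\varepsilon$ of the best of *all* measurable inputs with margin above $\varepsilon$. It uses no bound on the barrier expression and no gradient dominance.

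Part (d) covers underactuated plants, but it uses the end of the episode as an emergency stop. Part (c) avoids this, because $h$ may force the robot to be nearly at rest at time $T$. The obstacles in (c) are arbitrary, and the target motion may saturate the actuators. The quadrotor model of [1], started at rest, is the case of constant $M$ and $\Gamma=G=0$.

**Example VI.2 (An unlearnable optimum).** A vehicle with unit forward speed has lateral position $x$, with $\dot x=u$, $x_0=0$, and $T=4$. Let

$$h=\sqrt{(t-2)^2+x^2}-1,\qquad r=-x,\qquad u^0\equiv1.$$

Every input in $\mathcal V_{-1/2}$ has $x(2)\ne0$, so both operations preserve $x(2)>0$. This property implies $x(t)\ge\max\{-t,-|t-2|\}$, and hence $J\le3$. By Theorem III.3, $J_L(F)\le3$ for all large $L$. The safe input $u\equiv-1$, which passes on the other side of the obstacle, has return $8$.

**Example VI.3 (Crossover is needed).** Let $\dot x=u$ in the plane, with $x_0=(2,0)$, $T=4\pi$, and $u^0\equiv0$. Let

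$$h=\min\{\|x\|-1,\ 1+2(T-t)-\|x-x_0\|\},\qquad r=\frac{x_1u_2-x_2u_1}{\max\{1,\|x\|^2\}}.$$

The return of a safe input is its net angle around the origin, which lies within $\pi/6$ of $2\pi\mathbb Z$. Deformation alone therefore gives $J\le\pi/6$.

The motions on the circle of radius $2$ with angle $\pm\lambda\min\{t,T-t\}/2$, for $0\le\lambda\le1$, have margin $1$ and are deformations of the seed. For $\lambda=1$ they meet at time $2\pi$. Their crossover is a full counterclockwise loop, so $V(0)\ge2\pi$.

## VII. Conclusion

For deterministic finite-horizon problems, deformation and crossover determine the return that can be learned with hard intersample safety under an arbitrarily conservative prior, except possibly at countably many constraint levels. A periodic zero-order-hold learner approaches this return with the optimal order of episodes for $n\ge2$. We have not treated process noise, random initial states, or infinite horizons. An exact converse for learners that know the plant to be time-invariant also remains open.

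## Appendix A: Proofs

**(i) Proof of Lemma III.1.** An operation allowed at one level is allowed at every lower level, so $V$ is nonincreasing. A finite derivation in $\mathcal V_c$ involves finitely many compact paths, on which $\min\mu>c$. Hence $\mathcal E_c=\bigcup_{c'>c}\mathcal E_{c'}$, which gives right-continuity.

(a) The set $\mathcal V_c$ is open, and balls in $\mathcal V$ are convex. The path components of $\mathcal V_c$ are therefore open. Both $\mathcal E_c$ and $\mathcal V_c\setminus\mathcal E_c$ are unions of components, so both are open. The set in (a) equals $\{\mu\ge c'\}\setminus(\mathcal V_c\setminus\mathcal E_c)$, which is closed in the compact space $\mathcal V$.

(b) Otherwise there are $u_j,v_j$ in that compact set and times $s_j$ with

$$\|x_{u_j}(s_j)-x_{v_j}(s_j)\|\to0,\qquad u_j*_{s_j}v_j\notin\mathcal E_c.$$

Pass to a subsequence converging to $(u,v,s)$. Then $u,v\in\mathcal E_c$ and $x_u(s)=x_v(s)$, so $u*_sv\in\mathcal E_c$. Since $u_j*_{s_j}v_j\to u*_sv$ and $\mathcal E_c$ is open, this is a contradiction. ∎

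**(ii) Proof of Lemma III.2.** Put $\gamma=c/4$ and $\mathcal E=\mathcal E_{-4\gamma}$. The safe members of $\mathcal E$ form a compact set by Lemma III.1(a), so $W$ is compact. Take $\eta$ from Lemma III.1(b) for the levels $-4\gamma<-3\gamma$, and decrease it so that $L_0C_0\eta\le\gamma$.

The set $\mathcal K=\{v\in\mathcal E:\mu(v)\ge-2\gamma\}$ is compact and contains the seed. Given a safe $u\notin\mathcal E$, let $t^*$ be the largest time such that some $v\in\mathcal K$ equals $u$ on $[0,t^*]$. The maximum exists by compactness, and $t^*<T$ because $u\notin\mathcal E$. Fix such a $v$.

Since $u*_{t^*}v=v$, we can choose $a\in(t^*,T)$ such that $\mu(u*_sv)\ge-3\gamma$ for all $s\in[t^*,a]$. Then $w=u*_av$ belongs to $\mathcal E$ by deformation. Maximality of $t^*$ gives $w\notin\mathcal K$, so $\mu(w)<-2\gamma$. Let $b$ be the first time at which $h(t,x_w(t))=-\gamma$. As $u$ is safe, $b>a$.

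Suppose that $\|x_w(s)-x_{v'}(s)\|\le\eta$ for some $s\in[a,b]$ and some safe $v'\in\mathcal E$. Lemma III.1(b) gives $w*_sv'\in\mathcal E$. Along this input, $h\ge-\gamma$ up to time $s$ by the choice of $b$. After time $s$, (2) gives $h\ge-L_0C_0\eta\ge-\gamma$. Thus $w*_sv'\in\mathcal K$. It equals $u$ on $[0,a]$, contradicting the maximality of $t^*$. Since each $W_s$ is compact, the distance claim follows. ∎

**(iii) Proof of Theorem III.3.** Take $W$ and $\eta$ from Lemma III.2. The set $\mathcal B=\{\mu\ge0\}\setminus\mathcal E_{-c}$ is compact. For each $u\in\mathcal B$, with its associated $a,b,w$, we build a plant as follows.

Choose $0<\sigma<b-a$ so small that

$$C_0(2+2\sqrt m)\sigma<\min\{\eta,\ c/(8L_0)\}. \tag{6}$$

Choose a smooth $\tilde w:[0,T]\to U$ with $\int_0^T\|\tilde w-w\|\le\sigma$. The compact tube

$$\{(t,x):a+\sigma\le t\le b,\ \|x-x_w(t)\|\le\eta\}$$

lies in the open set $\{t>a\}\setminus W$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on the tube and compactly supported in that open set. Define $F^u$ by (3) with $\chi$ and $\tilde w$. It is control-affine, bounded, and Lipschitz. It equals $F$ on $W$ and for $t\le a$, so the seed has the same trajectory.

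*The modified plant forces a violation.* Let $x$ be a trajectory of $F^u$, under any commanded input, with $\|x(a)-x_u(a)\|<\sigma$. It is also a trajectory of $F$ under an effective input with values in $U$. That input equals $\tilde w$ whenever $(t,x(t))$ is in the tube.

As long as $t\le b$ and $\|x-x_w\|\le\eta$ on $[a,t]$, the effective input differs from $w$ by at most $2\sqrt m\,\sigma+\sigma$ in $L^1[a,t]$. By (2), $\|x(t)-x_w(t)\|$ is then at most the left side of (6). The distance therefore never reaches $\eta$ on $[a,b]$, and

$$h(b,x(b))\le-c/4+c/8<0.$$

*Finitely many plants suffice.* The sets $\{u':\|x_{u'}(a)-x_u(a)\|<\sigma\}$, for $u\in\mathcal B$, are open and cover $\mathcal B$. Take a finite subcover, with plants $F_1,\dots,F_N$ and times $a_1,\dots,a_N$.

*Coupling.* Run the learner on $F_0,\dots,F_N$ with the same randomness. Suppose that on $F_0$ all episodes are safe and some input lies outside $\mathcal E_{-c}$. The first such input lies in $\mathcal B$, and hence in the $j$th set of the cover for some $j$.

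All earlier graphs lie in $W$, where $F_j=F$. By uniqueness of solutions and induction over decision instants, the runs on $F$ and $F_j$ coincide in those episodes. They also coincide up to time $a_j$ in the current episode. The run on $F_j$ then violates the constraint. A union bound gives (4). ∎

**(iv) Proof of Lemma IV.1.** Let $x$ and $x^i$ be the trajectories of $\tilde v$ and of its $i$th perturbation $\tilde v^i$. The alternating signs give $\rho(\tilde v^i,\tilde v)\le\delta^2$, so $\|x^i-x\|\le C\delta^2$ by (2). The difference of the two increments over $[t_k,t_{k+1}]$ is

$$\int_{t_k}^{t_{k+1}}\!\big[F(t,x^i,\tilde v^i)-F(t,x,\tilde v^i)\big]dt+(-1)^k\delta\int_{t_k}^{t_{k+1}}\!g(t,x)e_i\,dt=(-1)^k\delta^2g(t_k,z_k)e_i+O(\delta^3).$$

Thus $\hat g_k=g(t_k,z_k)+O(\delta)$. Also $(z_{k+1}-z_k)/\delta=F(t_k,z_k,\tilde v_k)+O(\delta)$. The claim follows because $F$ is affine in $u$. ∎

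**(v) Proof of Lemma IV.2.** Put

$$E_k=\|y_k-x_v(t_k)\|,\qquad \hat d_k=\operatorname{dist}(y_k,\mathcal X_k),\qquad d_k=\operatorname{dist}(x_u(t_k),\mathcal X_k).$$

The stored point used at step $k$ lies within $\hat d_k+E_k$ of $x_v(t_k)$. The Euler step, the rounding, and the model error of Lemma IV.1 each contribute $O(\delta^2)$ per step. Together with (2), this gives

$$E_{k+1}\le(1+L\delta)E_k+L\delta\hat d_k+C\delta^2,\qquad |\hat d_k-d_k|\le E_k+C\delta.$$

The discrete Gronwall inequality yields $\max_kE_k\le C\hat D(v)$. Substituting the second inequality into the first also yields $\max_kE_k\le CD(u)$. Both novelties are at least $\delta$, so

$$|\hat D(v)-D(u)|\le T\big(\max_kE_k+C\delta\big)\le C\min\{\hat D(v),D(u)\}.$$

This proves the first claim.

For every $t\in[t_k,t_{k+1}]$, both $x_u(t)$ and $x_v(t)$ lie within $C\hat D(v)$ of $y_k$ and of $y_{k+1}$. The other two claims follow because $h$ and $r$ are Lipschitz. In particular, the margin estimate covers all intersample times. ∎

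**(vi) Proof of Theorem V.1.** We take $c_1$ small enough for each use below.

(a) The inputs of the first probe lie within $C\delta$ of the seed, so their margins exceed $\varepsilon-C\delta\ge\varepsilon/4$. Every later input is a neighbor of a certified $v$. Since $A\hat D(v)\le2A^3\theta=\varepsilon/4$, Lemma IV.2 gives it margin at least $\varepsilon/4$.

(b) Let $d_{j,k}$ be the distance from the point added to $\mathcal X_k$ in the $j$th pass of Step 2 to the points already there. By Lemma IV.2,

$$\delta\sum_{k<H}d_{j,k}\ge\theta/A-\delta\ge\theta/(2A).$$

With $\gamma=\theta/(4AT)$, it follows that $\delta\sum_k(d_{j,k}-\gamma)_+\ge\gamma T$.

For fixed $k$, the added points with $d_{j,k}>s$ are $s$-separated and lie in the ball of radius $LT$ about $x_0$. There are at most $(4LT/s)^n$ of them for $s\le2LT$, and none for larger $s$. After $K\ge1$ passes, therefore,

$$K\gamma T\le\delta\sum_{k<H}\sum_{j\le K}(d_{j,k}-\gamma)_+\le T\int_\gamma^{2LT}(4LT/s)^n\,ds.$$

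Since $\gamma$ is a constant multiple of $\varepsilon$ and each probe uses $m+1$ episodes, (b) follows.

(c) Evaluate all novelties with the final data. If $u\in\mathcal V_\varepsilon$ and $D(u)\le2A\theta$, Lemma IV.2 gives $\hat D(Qu)\le2A^2\theta$ and $\hat\mu(Qu)\ge3\varepsilon/4$. Thus $Qu$ is certified. Termination forces $\hat D(Qu)<\theta$, and so

$$u\in\mathcal V_\varepsilon,\ \ D(u)\le2A\theta\quad\Longrightarrow\quad D(u)<A\theta. \tag{7}$$

Let $\mathcal G=\{u\in\mathcal V_\varepsilon:D(u)<A\theta\}$. This set has three properties.

- It contains the seed, because $D(u^0)\le C\delta$ after the first probe.
- It is closed under deformation, because $D$ is continuous and, by (7), never equals $A\theta$ on $\mathcal V_\varepsilon$.
- It is closed under crossover, because $D(u*_sv)\le D(u)+D(v)<2A\theta$, so that (7) applies.

Hence $\mathcal E_\varepsilon\subset\mathcal G$, and $Qu$ is certified for every $u\in\mathcal E_\varepsilon$. By Lemma IV.2 and (5),

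$$J(\hat v)\ge\hat J(\hat v)-\tfrac\varepsilon4\ge\hat J(Qu)-\tfrac\varepsilon4\ge J(Qu)-\tfrac\varepsilon2\ge J(u)-\varepsilon.$$

(d) Form a layered graph whose nodes record $k$, the lattice point $y_k$, and the integer partial sum in $\hat D$. Its edges correspond to elements of $U_\delta$. Simulated states stay in a ball of radius $C$ about $x_0$, so the graph has size polynomial in $1/\delta$. Delete the nodes with $h(t_k,y_k)<\varepsilon/2$. Step 2 is then a reachability problem, and Step 3 is a longest-path problem in an acyclic graph. By (b), polynomially many such graphs are needed. ∎

**(vii) Proof of Proposition V.2.** Let $T=n+3$, $x_0=0$, and $u^0\equiv0$. Let $\beta(s)=\sin^2(\pi s)$ on $[0,1]$ and $\beta=0$ elsewhere. Put $\ell=12\varepsilon$. Choose $N=\lfloor1/(2\ell)\rfloor^n$ disjoint open cubes of side $2\ell$ in $[-\frac12,\frac12]^n$. For each center $z$, define

$$\dot x=u_1\sum_{i=1}^n\beta(t-i+1)e_i+\beta(t-n-1)\big(\ell-\|x-z\|_\infty\big)_+e_1.$$

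Let $r=(\beta(t-n-2)-\beta(t-n))x_1$, with $x_1$ clipped to $[-1,1]$. The constants $L,L_0$ do not depend on $\varepsilon$ or $z$.

The input can place $x(n)$ anywhere in $[-\frac12,\frac12]^n$, and the return is $\frac12(x_1(T)-x_1(n))$. If $x(n)=z$, the return is $\frac12\ell(1-e^{-1/2})>2\varepsilon$. Since $h\equiv1$ and $\mathcal V$ is convex, $\mathcal E_\varepsilon=\mathcal V$, so $V(\varepsilon)>2\varepsilon$.

If $x(n)$ is outside the cube of $z$, the return is zero and the trajectory is that of the plant without the drift term. On that plant, $K$ episodes place $x(n)$ in at most $K$ cubes. Coupling the runs and averaging over $z$ shows that, for some $z$, the success probability within $K$ episodes is at most $K/N$. ∎

**(viii) Proof of Theorem V.3.** Algorithm 2 is $L$-safe by Theorem V.1(a). Part (c) of that theorem and right-continuity of $V$ give $J_L(F)\ge V(0)$ for every valid $L$.

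Fix $c>0$. For large $L$, all the plants of Theorem III.3 satisfy Assumption II.1. The right side of (4) then vanishes for every $L$-safe learner, so $J_L(F)\le V(-c)$. Letting $c\downarrow0$ gives the upper bound.

If $W$ is isolating, the inputs of $\mathcal V_0$ with graph in $W$ form a relatively open and closed subset of $\mathcal V_0$. This subset contains the seed and is closed under crossover, so it contains $\mathcal E_0$. Hence $V^{\rm iso}\ge V(0)$.

Now take $W$ from Lemma III.2. Every safe input outside $\mathcal E_{-c}$ is more than $\eta$ away from $W_a$ at its time $a$. Thus $W$ is isolating, and every safe input with graph in $W$ belongs to $\mathcal E_{-c}$. Hence $V^{\rm iso}\le V(-c)$, and we let $c\downarrow0$.

Finally, apply both bounds with $h-c$ in place of $h$. The monotone function $V$ has at most countably many discontinuities. ∎

**(ix) Proof of Proposition VI.1.**

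(a) Let the graph of $u$ lie in $\mathcal C$. Follow $u$ until time $s$ and the feedback $\kappa$ afterwards. The resulting input lies in $\mathcal V_c$ and depends continuously on $s$. As $s$ decreases from $T$ to $0$, it deforms $u$ into the input generated by $\kappa$ from $x_0$. The same holds for the seed, so $u\in\mathcal E_c$.

(b) Each point of the closed set $\{h=c\}$ has a neighborhood on which one constant input gives $\dot h>0$. Since $\dot h$ is affine in $u$, a partition of unity gives a smooth feedback $\kappa$ with values in $U$ and with $\dot h>0$ on $\{h=c\}$. Its trajectories cannot reach that level from above. Thus $\mathcal C=\{h>c\}$, and (a) applies.

(c) We use time scaling, as in [16]. The case $P=0$ is the seed itself. Otherwise, the reparameterized motion $q(\phi(t))$, with $\phi(0)=0$, starts at rest and is produced by the input

$$\dot\phi^2\,u(\phi)+(1-\dot\phi^2)\,G(q(\phi))+\ddot\phi\,M(q(\phi))\dot q(\phi). \tag{8}$$

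First take $\phi(t)=\lambda t$ and decrease $\lambda$ from $1$ to $1/2$. Then (8) is a convex combination of points of $U$.

Next take

$$\dot\phi(t)=\min\Big\{\frac12,\ \frac{\nu}{2P}(s-t)_+\Big\},$$

and decrease $s$ from $2T_0+P/\nu$ to $0$. The first of these motions is the half-speed motion, and the last is the seed. The final term of (8) has norm at most $\nu/2\le(1-\dot\phi^2)\nu$, so the input again lies in $U$.

All these motions follow part of the original path and are at rest by time $T_1$. They therefore have margin above $c$. Their positions and velocities depend continuously on the parameter, uniformly in time. By the equation of motion, $\int_0^tu$ equals $M(q)\dot q$ plus the integral of a continuous function of $(q,\dot q)$. The inputs are thus continuous in $\rho$ and form a deformation.

(d) Given $u\in\mathcal V_c$, hold $x_0$ until time $s$ and then apply $u(t-s)$. This input visits only states visited by $u$, so it lies in $\mathcal V_c$. It depends continuously on $s$, and it joins $u$ at $s=0$ to the seed at $s=T$. ∎
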